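# ON THE RATE OF THE PROXIMAL POINT METHOD FOR FRÉCHET MEANS AND GEOMETRIC MEDIANS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khatibzadeh and Mohebbi proposed to compute Fréchet means and geometric medians in uniformly convex and uniformly smooth Banach spaces by the proximal point method. We study the speed of this procedure, for exact steps and parameters bounded away from $0$ and $\infty$. In $L^p$, $p\ne2$, the error for means and unique medians is $O(k^{-1/|p-2|})$, and this order is attained in dimension two. For $p>3$, a nonunique median can force the slower order $k^{-2/((p-1)(p-2))}$, which is the worst possible. In infinite dimensional $L^p$, the exponent $1/|p-2|$ is exact for a generic mean problem with at least two points. In the worst case over nearby starting points, it is improved neither by renorming the space nor by using another $C^1$ Bregman kernel which is uniformly convex on bounded sets. In every uniformly convex and uniformly smooth space we determine the iteration complexity for means, in the Bregman distance, up to a logarithmic factor and a constant rescaling of the accuracy. Finally, if every two-point mean is found at a linear rate, uniformly over nearby starting points, then the space is isomorphic to a Hilbert space.

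## 1. Introduction

Throughout, $E$ is a nonzero real Banach space which is uniformly convex and uniformly smooth, $B$ is its closed unit ball, and $J:E\to E^*$ is the duality mapping. Given data $z=(z^1,\dots,z^n)\in E^n$ and $\nu\in\{1,2\}$, put

$$\psi(x)=\sum_{i=1}^n\|x-z^i\|^\nu,\qquad S=\operatorname{Argmin}\psi .$$

For $\nu=2$, the set $S$ consists of one point $\sigma$, the *Fréchet mean*. For $\nu=1$, its elements are the *geometric medians*. In both cases $S$ is the set of equilibrium points of $f(x,y)=\psi(y)-\psi(x)$, and the proximal point method for $f$ reads

$$\psi(y)-\psi(x^k)+\lambda_{k-1}\langle y-x^k,Jx^k-Jx^{k-1}\rangle\ge0,\qquad\forall y\in E.\tag{1.1}$$

Khatibzadeh and Mohebbi [10] proved convergence theorems, without rates, for the proximal point method and for its Halpern and hybrid variants. Their concrete application [10, Example 7.1] is the computation of means and medians. We ask which rates can be added to their results in this application. We fix parameters with $0<\inf\lambda_k\le\sup\lambda_k<\infty$. Some restriction from below is necessary, since the subproblem (1.1) approaches the original problem as $\lambda_{k-1}\to0$.

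In Hilbert spaces, rates under growth conditions go back to Rockafellar [14] and Luque [13]. The sharp order $k^{-1/(q-2)}$ under growth of order $q$ appears in [8, Theorem 8.7]. Estimates for function values were given by Chen and Teboulle [6] for Bregman distances, and by Alber, Burachik and Iusem [2] in Banach spaces. Azizian, Iutzeler, Malick and Mertikopoulos [3] showed in finite dimensions that a singularity of the kernel at the solution slows Bregman methods down. Our planar example for $p<2$ uses the same mechanism. See also [5] for rates of iterated Bregman projections, and [4] for proximal computation of means and medians in Hadamard spaces.

Our general upper bound follows the familiar argument from growth conditions. The main contributions are the following lower bounds and converse statements.

a) In $L^p$, $p\neq2$, the optimal exponent for means and unique medians is $1/|p-2|$. In infinite dimensions it is the exact exponent of a generic mean problem with $n\ge2$.

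b) For arbitrary medians in $L^p$, $p>2$, the optimal exponent changes at $p=3$, from $1/(p-2)$ to $2/((p-1)(p-2))$.

c) In every space $E$, one modulus of the norm governs the complexity of computing means in the Bregman distance, up to a logarithm. Two data points already give the lower bound.

d) If the method has a rate for every two-point mean, uniformly over nearby starting points, then this rate restricts the isomorphism class of $E$. In particular, a linear rate forces $E$ to be isomorphic to a Hilbert space.

Section 2 collects the basic inequalities, and Section 3 gives the upper bounds. Items a) and b) are proved in Section 4, item c) in Section 5, and item d) in Section 6, where other kernels are also treated. Section 7 contains two examples.

## 2. Preliminaries

The letters $c,C$ denote positive constants independent of $k$, and $a_k\asymp b_k$ means that $cb_k\le a_k\le Cb_k$ for large $k$. We write

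$$\tau_k=1/\lambda_{k-1},\qquad t_k=\tau_1+\dots+\tau_k\asymp k,\qquad G=\psi-\min\psi .$$

Define

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad \Delta(x,h)=\|x+h\|^2+\|x-h\|^2-2\|x\|^2 .$$

Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and

$$\phi(y,x)=\phi(y,v)+\phi(v,x)+2\langle y-v,Jv-Jx\rangle.\tag{2.1}$$

The map $J$ is a homeomorphism. For bounded sequences, $\phi(u^k,v^k)\to0$ implies $\|u^k-v^k\|\to0$ (see [9]).

Let $1<s\le2\le q<\infty$. We call $E$ *$q$-convex* if its modulus of convexity has power type $q$, and *$s$-smooth* if its modulus of smoothness has power type $s$. If both hold, then on every bounded set

$$c\|x-y\|^q\le\phi(x,y)\le C\|x-y\|^s\tag{2.2}$$

(see [1, 15]). For $L^p=L^p(\mu)$, $1<p<\infty$, we may take $s=\min\{p,2\}$ and $q=\max\{p,2\}$. There $Jx=\|x\|^{2-p}x^{\langle p-1\rangle}$ for $x\neq0$, where $a^{\langle r\rangle}=|a|^r\operatorname{sgn}a$.

The iterate $x^k$ is the unique minimizer of $2\tau_k\psi+\phi(\cdot,x^{k-1})$. Equivalently,

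$$Jx^{k-1}-Jx^k\in\tau_k\partial\psi(x^k).\tag{2.3}$$

For $\nu=2$ we have $\sum_iJ(\sigma-z^i)=0$, and therefore

$$G(x)=\sum_i\phi(x-z^i,\sigma-z^i).\tag{2.4}$$

The mean of the two points $\sigma\pm w$ is $\sigma$, and for these data $G(\sigma+h)=\Delta(w,h)$.

The first inequality below is the standard one from [6].

**Lemma 2.1.** *For all $y\in E$,*

$$\phi(y,x^k)+2\tau_k\big(\psi(x^k)-\psi(y)\big)\le\phi(y,x^{k-1}).\tag{2.5}$$

*Hence $G(x^k)$ and $\phi(y,x^k)$, $y\in S$, are nonincreasing, and*

$$\phi(x^0,x^k)\le2t_kG(x^0).\tag{2.6}$$

*Moreover, each $x^k$ and the mean $\sigma$ depend continuously on $(z,x^0)$.*

*Proof.* Inequality (2.5) follows from (1.1) and (2.1). Its consequences are obtained by taking $y=x^{k-1}$, $y\in S$ and $y=x^0$.

Let $(\tilde z,\tilde x^0)\to(z,x^0)$. Then $\tilde\psi\to\psi$ uniformly on bounded sets, and $\tilde x^k$ stays bounded by (2.5) with $y=0$. Adding the two inequalities (1.1) gives

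$$\tfrac12\phi(x^k,\tilde x^k)\le\langle x^k-\tilde x^k,Jx^k-J\tilde x^k\rangle\le\langle x^k-\tilde x^k,Jx^{k-1}-J\tilde x^{k-1}\rangle+o(1).$$

So $\tilde x^k\to x^k$ by induction. Finally, $\tilde\sigma$ stays bounded, hence $G(\tilde\sigma)\to0$, and (2.4) gives $\tilde\sigma\to\sigma$. □

**Lemma 2.2.** *Let $\gamma>0$ and $a_k\ge0$.*

(i) *If $a_k+ca_k^{1+\gamma}\le a_{k-1}$ for all $k$, then $a_k\le Ck^{-1/\gamma}$, where $C$ depends only on $c$, $\gamma$ and a bound for $a_0$.*

(ii) *If $0<a_{k-1}\le a_k+Ca_k^{1+\gamma}$ for large $k$, then $a_k\ge ck^{-1/\gamma}$ for large $k$.*

*Proof.* For $b>0$, the function $a\mapsto a^{-\gamma}-(a+ba^{1+\gamma})^{-\gamma}$ is at most $b\gamma$, and it is bounded away from zero on bounded subsets of $(0,\infty)$. Thus the increments of $a_k^{-\gamma}$ are bounded below by a positive constant in (i), as long as $a_k>0$, and are bounded above in (ii). □

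**Remark 2.3.** Let $F\subset L^p$ be spanned by the indicators of finitely many disjoint sets of finite positive measure. The averaging projection $P$ onto $F$ has norm one, and $\langle Py,Jx\rangle=\langle y,Jx\rangle$ for $x\in F$. If $x$ and the data lie in $F$, then replacing $y$ by $Py$ increases neither $\psi(y)$ nor $\phi(y,x)$. Hence the mean and the iterates starting in $F$ can be computed within $F$. In particular, examples in the plane $\ell^p_2$ are examples in every $L^p$ of dimension at least two.

## 3. Upper bounds

In this section $E$ is $s$-smooth and $q$-convex.

**Lemma 3.1.** *The set $S$ is a point or a compact segment, and the latter occurs only for medians of collinear data. On every bounded set, $G(x)\ge c\,d(x,S)^q$.*

*Proof.* For means, combine (2.4) and (2.2). Let $\nu=1$. For a unit vector $w$ we have $\phi(y,\|y\|w)=2\|y\|(\|y\|-\langle y,Jw\rangle)$. Applying this to $\pm w$ and using (2.2), we get, for $y$ in a bounded set,

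$$\|y\|-|\langle y,Jw\rangle|\ge c\,d(y,\mathbb Rw)^q.\tag{3.1}$$

Suppose first that the data are not collinear, and let $m\in S$. Choose $v_i\in\partial\|\cdot\|(m-z^i)$ with $\sum_iv_i=0$. Then

$$G(x)=\sum_i\big(\|x-z^i\|-\langle x-z^i,v_i\rangle\big),$$

and all terms are nonnegative. Two of the vectors $m-z^i$, say the first two, are linearly independent. If $w_1,w_2$ are their normalizations, then $v_1=Jw_1$ and $v_2=Jw_2$. By (3.1) and the independence of $w_1,w_2$,

$$G(x)\ge c\,d(x-m,\mathbb Rw_1)^q+c\,d(x-m,\mathbb Rw_2)^q\ge c'\|x-m\|^q .$$

Now let the data lie on the line $\Lambda=z^1+\mathbb Rw$, $\|w\|=1$, and put $Qx=z^1+\langle x-z^1,Jw\rangle w$. Then $\|x-Qx\|\le2d(x,\Lambda)$, and (3.1) gives $\psi(x)\ge\psi(Qx)+c\,d(x,\Lambda)^q$. On $\Lambda$, the function $\psi$ is coercive, convex and piecewise affine with integer slopes. Thus $S$ is a point or a segment of $\Lambda$, and $G(Qx)\ge d(Qx,S)$. These three inequalities prove the claim. □

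**Theorem 3.2.** *The sequence (1.1) converges strongly to some $x^*\in S$. Put $d_k=d(x^k,S)$.*

(i) *If $s<q$, then $d_k\le Ck^{-1/(q-s)}$.*

(ii) *If $s=q=2$, then $d_k\le C\varrho^kd_0$ for some $\varrho<1$.*

(iii) *In both cases $\|x^k-x^*\|\le Cd_k^{s/q}$. If $S$ is a point, then $\|x^k-x^*\|=d_k$.*

*For fixed data, the constants are uniform for $x^0$ in bounded sets.*

*Proof.* The iterates are bounded by Lemma 2.1. Put $a_k=\min_{y\in S}\phi(y,x^k)$, so that $cd_k^q\le a_k\le Cd_k^s$. By (2.5) and Lemma 3.1,

$$a_k+ca_k^{q/s}\le a_{k-1}.$$

This gives (ii). If $s<q$, then Lemma 2.2 gives $a_k\le Ck^{-s/(q-s)}$. Let $j=\lfloor k/2\rfloor$, take $y\in S$ attaining $a_j$, and sum (2.5) from $j+1$ to $k$. Since $G(x^k)$ is nonincreasing, we obtain $ckd_k^q\le a_j$, and (i) follows.

Since $S$ is compact, a subsequence converges to some $x^*\in S$. Then $\phi(x^*,x^k)$ decreases to $0$, so $x^k\to x^*$. By monotonicity,

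$$\phi(y,x^*)\le\phi(y,x^k),\qquad\forall y\in S.\tag{3.2}$$

Taking for $y$ the point of $S$ nearest to $x^k$ and using (2.2), we get (iii). □

## 4. Sharp rates in $L^p$

In this section $E=L^p$ has dimension at least two, and $p\ne2$. Theorem 3.2 gives $d(x^k,S)=O(k^{-1/|p-2|})$ for all data. We denote by $e_1,e_2$ the unit vectors of $\ell^p_2$.

We shall use the following consequence of (2.3). If $\psi$ is differentiable at $m\in S$ and $x^k=m$, then $x^{k-1}=m$, and hence $x^0=m$.

**Theorem 4.1.** *For each $\nu\in\{1,2\}$ there are a starting point and at most four data points such that $S=\{x^*\}$ and $\|x^k-x^*\|\asymp k^{-1/|p-2|}$.*

*Proof.* We work in $\ell^p_2$, and only the lower bound is needed. The data below are symmetric about $e_1$, so $S=\{e_1\}$ by Lemma 3.1.

Let $p>2$. Take $e_1\pm e_2$ for the mean, and add the points $0$ and $2e_1$ for the median. Start at $\frac32e_1$. By reflection symmetry, $x^k=(1+h_k)e_1$, where $0\neq h_k\to0$. For small $h$ we have $|\partial_1\psi((1+h)e_1)|\le C|h|^{p-1}$. Thus (2.3) gives $|h_{k-1}|\le|h_k|+C|h_k|^{p-1}$ for large $k$. By Lemma 2.2, $|h_k|\ge ck^{-1/(p-2)}$.

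Let $p<2$. Take the four points $e_1+(\pm1,\pm1)$ and start off the first axis. The function $\psi$ is even in $x_2$, differentiable at every point of the first axis, and $C^2$ near $e_1$. Put $b_k=(Jx^k)_2$. By (2.3), $b_k=0$ implies $b_{k-1}=0$, so $b_k\ne0$ for all $k$. Near $e_1$ we have $|\partial_2\psi(x)|\le C|x_2|$, and $|b_k|\asymp|x^k_2|^{p-1}$. Therefore

$$|b_{k-1}|\le|b_k|+C|b_k|^{1/(p-1)}$$

for large $k$. Lemma 2.2 gives $|b_k|\ge ck^{-(p-1)/(2-p)}$, that is, $|x_2^k|\ge ck^{-1/(2-p)}$. □

When the medians form a segment, the iterates also drift along it. For $p>3$ this drift can dominate the error.

**Theorem 4.2.** *Let $p>2$ and $\nu=1$, and put*

$$r_p=\begin{cases}\dfrac1{p-2},&2<p\le3,\\[2mm] \dfrac2{(p-1)(p-2)},&p>3.\end{cases}$$

*For all data and starting points, $\|x^k-x^*\|=O(k^{-r_p})$. There are two data points and a starting point for which $\|x^k-x^*\|\asymp k^{-r_p}$.*

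*Proof.* **Upper bound.** We may assume that $S$ is a segment with unit direction $w$. Let $m^k=x^*+\theta_kw$ be its point nearest to $x^k$, so that $\theta_k\to0$. It suffices to prove that, for large $k$,

$$|\theta_k|\le C\big(d_k+d_k^{2/(p-1)}\big).\tag{4.1}$$

By (3.2) and (2.2),

$$\phi(m^k,x^*)\le\phi(m^k,x^k)\le Cd_k^2.\tag{4.2}$$

If $x^*=0$, the left side equals $\theta_k^2$, and (4.1) follows. Let $x^*\ne0$. The second derivative of $\theta\mapsto\frac12\|x^*+\theta w\|^2$ at $0$ is

$$(p-1)\|x^*\|^{2-p}\int|x^*|^{p-2}w^2-(p-2)\|x^*\|^{2-2p}\Big(\int(x^*)^{\langle p-1\rangle}w\Big)^2 .$$

By the Cauchy–Schwarz inequality, it is at least $\|x^*\|^{2-p}\int|x^*|^{p-2}w^2$. Unless $x^*$ and $w$ have disjoint supports, this is positive, and (4.2) again gives $|\theta_k|\le Cd_k$.

Suppose that the supports are disjoint, so that $\langle w,Jx^*\rangle=0$. Choose $K$ such that $\int w(w+v)^{\langle p-1\rangle}\ge\frac12$ whenever $\|v\|\le1/K$. Consider a large $k$ with $|\theta_k|>Kd_k$. Changing the sign of $w$ if necessary, assume $\theta_k>0$. On the support of $w$ we have $x^k=\theta_kw+(x^k-m^k)$, and hence

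$$\langle w,Jx^k\rangle\ge c\,\theta_k^{p-1}.\tag{4.3}$$

Let $\ell$ be the least positive distance from $x^*$ to an endpoint of $S$. Then $y=x^*+\ell w\in S$. Apply (2.1) with $v=x^*$ and $x=x^k$, first to $y$ and then to $m^k$. By (3.2) and (4.2) we obtain

$$2\ell\langle w,Jx^k\rangle\le\phi(x^*,x^k)\le Cd_k^2+2\theta_k\langle w,Jx^k\rangle .$$

Since $\theta_k\to0$, this and (4.3) yield $\theta_k^{p-1}\le Cd_k^2$. So (4.1) holds.

**Lower bound.** For $p\le3$, take the data $e_1\pm e_2$ and $x^0=\frac32e_1$. The iterates stay on the first axis, and the first argument of Theorem 4.1 applies unchanged.

For $p>3$, take the data $(1,-1)$ and $(1,2)$, so that $S=\{1\}\times[-1,2]$. The map $x^0\mapsto x^*$ is continuous. Indeed, (3.2) gives $\phi(x^*,\tilde x^*)\le\phi(x^*,\tilde x^k)$. As $\tilde x^0\to x^0$, the right side tends to $\phi(x^*,x^k)$, which is small for large $k$.

This map fixes the points of $S$. Join the endpoints of $S$ by an arc which otherwise avoids $S$. By connectedness, the arc contains a point $x^0\notin S$ with $x^*=e_1$. No iterate lies in $S$: otherwise the sequence would be constant from there on, and would reach $e_1$ in finitely many steps.

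Write $x^k=(1+h_k,\theta_k)$. Then $|h_k|=d_k>0$ for large $k$. For $x=(1+h,\theta)$ near $e_1$, we have $|\partial_1\psi(x)|\le C|h|^{p-1}$ and

$$\partial_2\psi(x)=\Big(1+\frac{|h|^p}{(1+\theta)^p}\Big)^{-\frac{p-1}p}-\Big(1+\frac{|h|^p}{(2-\theta)^p}\Big)^{-\frac{p-1}p}\in\big[-C|h|^p,-c|h|^p\big].$$

Also $(Jx)_1=1+h+O(|\theta|^p)$, and $|(Jx)_2|$ is comparable to $|\theta|^{p-1}$.

By (2.3), $Jx^k-Je_1=\sum_{j>k}\tau_j\nabla\psi(x^j)$ for large $k$. The second coordinate gives

$$|\theta_k|^{p-1}\asymp\sum_{j>k}|h_j|^p.\tag{4.4}$$

Put $R_k=\sum_{j>k}|h_j|^{p-1}$. By Theorem 3.2, $R_k\le Ck^{-1/(p-2)}$. The first coordinate and (4.4) give $|h_k|\le CR_k+C|\theta_k|^p\le C'R_k$. Thus $R_{k-1}\le R_k+CR_k^{p-1}$, and Lemma 2.2 yields $R_k\asymp k^{-1/(p-2)}$.

Fix an integer $M$ such that $R_{Mk}\le R_k/2$ for large $k$. By Hölder's inequality,

$$\sum_{k<j\le Mk}|h_j|^p\ge(Mk)^{-\frac1{p-1}}(R_k/2)^{\frac p{p-1}}\ge ck^{-\frac2{p-2}}.$$

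Now (4.4) gives $|\theta_k|\ge ck^{-r_p}$. □

For $p<2$ and nonunique medians, Theorem 3.2 gives $\|x^k-x^*\|=O(k^{-p/(4-2p)})$. We do not claim that this estimate is sharp.

Next we show that, in infinite dimensions, slow convergence to the mean is typical.

**Theorem 4.3.** *Let $L^p$ be infinite dimensional, $\nu=2$ and $n\ge2$. The tuples $(z,x^0)\in E^{n+1}$ for which*

$$\sum_k\|x^k-\sigma\|^{|p-2|}=\infty\tag{4.5}$$

*form a dense $G_\delta$ set. For each of them, $\|x^k-\sigma\|=O(k^{-r})$ holds if and only if $r\le1/|p-2|$.*

*Proof.* The set is a $G_\delta$ by Lemma 2.1, and the last assertion follows from (4.5) and Theorem 3.2. It remains to prove density.

There are infinitely many disjoint sets of finite positive measure. Hence any tuple can be approximated by a tuple of simple functions which vanish on three such sets $A_1,A_2,A_3$. Put $A=A_1\cup A_2$ and take a small $\varepsilon>0$. Add $\varepsilon1_{A_1}$ to $x^0$, and change the data as follows. We use Remark 2.3, the equation $\sum_iJ(\sigma-z^i)=0$, and the fact that $Jy$ has the pointwise sign of $y$.

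If $p>2$, add $\varepsilon1_{A_3}$ to $z^1$ and add $\varepsilon1_A$ to every $z^i$. Then $0<\sigma<\varepsilon$ on $A_3$, while $\sigma=z^i=\varepsilon$ on $A$.

If $p<2$, add $\varepsilon1_A$ to $z^1$. The values of the mean on $A_1$ and $A_2$ lie in $(0,\varepsilon)$ and solve the same strictly monotone equation, so they equal the same number $\alpha$. Now add $\varepsilon1_{A_3}-\alpha1_A$ to every $z^i$, which translates the mean by the same vector. Then $\sigma=0$ on $A$, while each $z^i$ is a nonzero constant there.

In both cases $\sigma\ne0$ and $\sigma\ne z^i$ for all $i$. Let $\zeta_i$ be the value of $z^i$ on $A$, and let $\xi_k,\eta_k$ be the values of $x^k$ on $A_1,A_2$. Let $b_k$ be the value of $Jx^k$ on $A_1$ minus its value on $A_2$. Then $b_0\ne0$ and $b_k\to0$. By (2.3), $b_k=0$ implies $b_{k-1}=0$, so no $b_k$ vanishes. For large $k$,

$$b_k=\|x^k\|^{2-p}\big(\xi_k^{\langle p-1\rangle}-\eta_k^{\langle p-1\rangle}\big),$$

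$$b_{k-1}-b_k=2\tau_k\sum_i\|x^k-z^i\|^{2-p}\big((\xi_k-\zeta_i)^{\langle p-1\rangle}-(\eta_k-\zeta_i)^{\langle p-1\rangle}\big).$$

Recall that $d_k=\|x^k-\sigma\|$. For $p>2$ these formulas give

$$|b_k|\ge c|\xi_k-\eta_k|,\qquad|b_{k-1}-b_k|\le Cd_k^{p-2}|\xi_k-\eta_k|,$$

and for $p<2$ they give

$$|b_k|\ge cd_k^{p-2}|\xi_k-\eta_k|,\qquad|b_{k-1}-b_k|\le C|\xi_k-\eta_k|.$$

In either case, $|b_{k-1}|\le(1+Cd_k^{|p-2|})|b_k|$. Since $0\ne b_k\to0$, the product of these factors diverges. This is (4.5). □

## 5. Complexity in a general space

We now drop the power type assumptions and consider means. Let $N(\varepsilon)$ be the least $k$ such that $\phi(\sigma,x^k)\le\varepsilon$ for all $n$ and all $z^1,\dots,z^n,x^0\in B$. For $0<\varepsilon\le2$, define

$$\kappa(\varepsilon)=\sup\Big\{\frac{\Delta(x,h)}{\Delta(w,h)}:\ x,w,h\in B,\ \Delta(x,h)\ge\varepsilon\Big\}.$$

This modulus compares the curvature of the squared norm at two points in the same direction. Clearly $\kappa\ge1$. It is finite by uniform convexity, because $\Delta(x,h)\le6\|h\|$ for $x,h\in B$.

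We need the elementary identities

$$\phi(x+h,y)+\phi(x-h,y)=\Delta(x,h)+2\phi(x,y),\tag{5.1}$$

$$\Delta(x,2h)=\Delta(x-h,h)+2\Delta(x,h)+\Delta(x+h,h).\tag{5.2}$$

**Lemma 5.1.** *For the data $\sigma\pm w$ and the starting point $x^0=\sigma+h$,*

$$\phi(\sigma,x^k)\ge\Delta(\sigma+h/2,h/2)-2t_k\Delta(w,h).$$

*Proof.* By (5.1), $\phi(x^0,x^k)+\phi(\sigma,x^k)\ge\Delta(\sigma+h/2,h/2)$. Now use (2.6). □

**Theorem 5.2.** *For $0<\varepsilon\le1/36$,*

$$c\,\kappa(72\varepsilon)\le N(\varepsilon)\le C\,\kappa(\varepsilon/324)\log(1/\varepsilon),$$

*where $c,C$ depend only on the bounds for $\{\lambda_k\}$. The lower bound uses only two-point data.*

*Proof.* Let the data and $x^0$ lie in $B$, and put $a_k=\phi(\sigma,x^k)$. From $\psi(\sigma)\le\psi(0)\le n$ we get $\|\sigma\|\le2$. Hence $a_k\le a_0\le9$ and $\|x^k\|\le5$.

Suppose that $a_k>\varepsilon$. Put $h=(x^k-\sigma)/2$ and $w=\sigma+h-z^1$. By (2.4) and (5.1),

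$$G(x^k)\ge\phi(w+h,w-h)\ge\Delta(w,h),\qquad a_k\le\Delta(x^k,2h).$$

By (5.2), $\Delta(x,h)\ge a_k/4$ for some $x\in\{x^k,x^k\pm h\}$. The vectors $x,w,h$ lie in $9B$. By homogeneity, $\Delta(w,h)\ge a_k/(4\kappa)$, where $\kappa=\kappa(\varepsilon/324)$. Thus (2.5) gives

$$a_{k-1}\ge\Big(1+\frac{\tau_k}{2\kappa}\Big)a_k .$$

The same holds at all earlier steps, so $k\le C\kappa\log(9/\varepsilon)$. This proves the upper bound.

For the lower bound, let $x,w,h\in B$ satisfy $\Delta(x,h)\ge72\varepsilon$. By (5.2), there is $x'\in\{x,x\pm h/2\}$ with $\Delta(x',h/2)\ge\Delta(x,h)/4$. Take $\sigma=x'-h/2$, the data $\sigma\pm w$, and $x^0=\sigma+h$. These points lie in $3B$. The iteration for means commutes with dilations, so for $k=N(\varepsilon)$ we have

$$\phi(\sigma,x^k)\le9\varepsilon\le\Delta(x,h)/8 .$$

Lemma 5.1 now gives $16t_k\ge\Delta(x,h)/\Delta(w,h)$. Taking the supremum completes the proof. □

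## 6. Renormings and other kernels

For a two-point mean problem $z\in E^2$, possibly with $z^1=z^2$, put

$$\operatorname{err}_k(z)=\sup\{\|x^k-\sigma\|:\ \|x^0-\sigma\|\le1\}.$$

In this section the constants in a rate may depend on $z$ in an arbitrary way.

We use the following classical facts. A space is $s$-smooth if and only if its dual is $s'$-convex, where $1/s+1/s'=1$. An $s$-smooth space has type $s$, and a $q$-convex space has cotype $q$ (see [12, Section 1.e]). A space of type 2 and cotype 2 is isomorphic to a Hilbert space [11]. The next lemma is a renorming argument of a known kind (compare [7]).

**Lemma 6.1.** (i) *If for every $w\in E$ there is $c>0$ with $\Delta(w,h)\ge c\|h\|^q$ for all $h\in B$, then $E$ has an equivalent $q$-convex norm.*

(ii) *If for every $x\in E$ there is $C$ with $\Delta(x,h)\le C\|h\|^s$ for all $h\in B$, then $E$ has an equivalent $s$-smooth norm.*

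*Proof.* (i) By Baire's theorem, one constant $c$ works for all $w$ in some ball $w_0+\rho B$, $\rho\le1$. The function $F(x)=\Delta(w_0,x)$ is convex, even and Lipschitz on bounded sets, and $F(0)=0$. Put $\alpha=c\rho^q/2$. Then $U=\{F\le\alpha\}$ is a symmetric convex neighborhood of $0$ contained in $\rho B$. If $x\pm h\in U$, then

$$2\alpha-2F(x)\ge\Delta(w_0+x,h)+\Delta(w_0-x,h)\ge2c\|h\|^q .$$

By the Lipschitz property, $(1+c'\|h\|^q)x\in U$ for a fixed $c'>0$. So the norm with unit ball $U$ is $q$-convex.

(ii) For $v\in E^*$, add the two inequalities $\|Jx\pm v\|^2\ge2\langle x\pm h,Jx\pm v\rangle-\|x\pm h\|^2$. We obtain

$$\Delta_{E^*}(Jx,v)\ge4\langle h,v\rangle-\Delta(x,h).$$

For $\|v\|\le1$, choose $h$ with $\langle h,v\rangle=\|h\|\|v\|$ and with $\|h\|$ a small fixed multiple of $\|v\|^{1/(s-1)}$. The right side is then at least $c\|v\|^{s'}$. Since $J$ is onto, (i) applies to $E^*$, and the result follows by duality. □

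**Theorem 6.2.** (i) *Let $r>0$, and suppose that $\operatorname{err}_k(z)=O(k^{-r})$ for every $z\in E^2$. Then $E$ has an equivalent $(2+1/r)$-convex norm. If $r>1$, it also has an equivalent $(2-1/r)$-smooth norm.*

(ii) *Suppose that for every $z\in E^2$ there are $C$ and $\varrho<1$ such that $\|x^k-\sigma\|\le C\varrho^k\|x^0-\sigma\|$ whenever $\|x^0-\sigma\|\le1$. Then $E$ is isomorphic to a Hilbert space.*

*Proof.* (i) Take the data $\pm w$ and $x^0=h\in B\setminus\{0\}$. There is $k\le C_w\|h\|^{-1/r}$ with $\|x^k\|\le\|h\|/2$. By (2.6),

$$\|h\|^2/4\le\phi(h,x^k)\le2t_k\Delta(w,h).\tag{6.1}$$

Hence $\Delta(w,h)\ge c_w\|h\|^{2+1/r}$.

Next let $r>1$, and take $z^1=z^2=\sigma$ and $x^0=\sigma+h$. Then $\|x^k-\sigma\|$ is nonincreasing. Summing (2.3), we get

$$\|J(\sigma+h)-J\sigma\|\le4\sum_k\tau_k\|x^k-\sigma\|\le C_\sigma\sum_k\min\{\|h\|,k^{-r}\}\le C'_\sigma\|h\|^{1-1/r}.\tag{6.2}$$

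By convexity, $\Delta(\sigma,h)\le2\langle h,J(\sigma+h)-J(\sigma-h)\rangle\le4C'_\sigma\|h\|^{2-1/r}$. Lemma 6.1 gives both renormings.

(ii) Now $k$ in (6.1) can be chosen independently of $h$, and the first sum in (6.2) is at most $C_\sigma\|h\|$. So Lemma 6.1 applies with $s=q=2$. Thus $E$ has type 2 and cotype 2. □

Conversely, a Hilbert norm has the property in (ii), by Theorem 3.2. The space $\ell^p$ has no type larger than $p$ and no cotype smaller than $p$, so we also obtain the following.

**Corollary 6.3.** *Let $p\ne2$, and let $E$ be an infinite dimensional $L^p$ space with any equivalent uniformly convex and uniformly smooth norm. For every $r>1/|p-2|$ there is $z\in E^2$ with $\sup_kk^r\operatorname{err}_k(z)=\infty$.*

One may also keep the norm, and hence the mean, and change the regularization. Let $g:E\to\mathbb R$ be convex and continuously differentiable, and put $\Delta_g(x,h)=g(x+h)+g(x-h)-2g(x)$. Assume that $g$ is uniformly convex on bounded sets. This means that $\Delta_g(x,h)$ is bounded away from zero when $x,h$ are bounded and $\|h\|$ is bounded away from zero. Let $x^k$ be the unique minimizer of $\tau_k\psi+g-\langle\cdot,\nabla g(x^{k-1})\rangle$, so that

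$$\nabla g(x^{k-1})-\nabla g(x^k)=\tau_k\nabla\psi(x^k).\tag{6.3}$$

Again $G(x^k)$ is nonincreasing.

**Theorem 6.4.** *Let $E$ be an infinite dimensional $L^p$ space with its usual norm, $p\ne2$. For every such $g$ and every $r>1/|p-2|$, there is $z\in E^2$ for which the method (6.3) satisfies $\sup_kk^r\operatorname{err}_k(z)=\infty$.*

*Proof.* Suppose not. Let $e_1,e_2,\dots$ be disjointly supported unit vectors.

Let $p<2$, so that $s:=2-1/r>p$. The argument of (6.2) gives $\Delta_g(\sigma,h)\le C_\sigma\|h\|^s$ for $h\in B$. By Baire's theorem, one constant works on a ball $y+\rho B$, $\rho\le1$. Put $v=\rho m^{-1/p}\sum_{i\le m}\epsilon_ie_i$, where the $\epsilon_i$ are independent random signs. Averaging over one sign at a time gives

$$\tfrac12\mathbb E\,\Delta_g(y,v)=\mathbb E\,g(y+v)-g(y)\le Cm^{1-s/p}\to0\qquad(m\to\infty).$$

Since $\|v\|=\rho$, this contradicts uniform convexity.

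Let $p>2$. For $\alpha\in\mathbb R$, take $\sigma=\alpha e_1$, the data $\sigma\pm e_2$, and $x^0=\sigma+\delta e_1$ with $\delta$ small. Then $G(x^k)\le G(x^0)\le C|\delta|^p$, so $\|x^k-\sigma\|\le C|\delta|$ by Lemma 3.1. Since $e_2$ vanishes on the support of $e_1$, Hölder's inequality gives $|\langle e_1,\nabla\psi(x)\rangle|\le C\|x-\sigma\|^{p-1}$ near $\sigma$. Put $\chi(\alpha)=\langle e_1,\nabla g(\alpha e_1)\rangle$. Summing (6.3), we find

$$|\chi(\alpha+\delta)-\chi(\alpha)|\le C_\alpha\sum_k\min\{|\delta|,k^{-r}\}^{p-1}\le C'_\alpha|\delta|^{p-1-1/r}=o(|\delta|).$$

Thus $\chi'=0$ everywhere, and $g$ is affine on $\mathbb Re_1$. This is again a contradiction. □

## 7. Two concrete examples

The first example shows that the exponent in Theorem 3.2(i), as a bound uniform over bounded sets of starting points, is optimal for every pair $s<q$.

**Example 7.1.** Give $\mathbb R^3$ the norm

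$$\|x\|=\big((|x_1|^s+|x_2|^s)^{q/s}+|x_3|^q\big)^{1/q}.$$

It is $s$-smooth and $q$-convex (see [12, Theorem 1.f.1]). Consider the mean $\sigma=e_1$ of the points $e_1\pm e_3$, and start at $e_1+\delta e_2$. As $\delta\downarrow0$,

$$\Delta\big(e_1+\tfrac\delta2e_2,\tfrac\delta2e_2\big)\sim\tfrac2s(1-2^{1-s})\delta^s,\qquad\Delta(e_3,\delta e_2)\sim\tfrac4q\delta^q .$$

Lemma 5.1 gives $\phi(\sigma,x^k)\ge c\delta^s-Ck\delta^q$. Choose $\delta$ to be a small multiple of $k^{-1/(q-s)}$. By (2.2) and Theorem 3.2, $\operatorname{err}_k(z)\asymp k^{-1/(q-s)}$.

The second example shows that, under the hypotheses of [10], none of the three methods studied there has any rate, even for the midpoint of two points in a plane.

**Example 7.2.** Let $\delta_k\in(0,\frac12]$ tend to zero. Put $M(t)=\sum_{j\ge1}c_j(t-2^{-j})_+^2$. For each $j\ge2$, only finitely many $\delta_k$ exceed $2^{-j}$. So we can choose $c_j\in(0,2^{-j}]$, $j\geq2$, such that

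$$64\,t_kM(\delta_k)\le\delta_k^2\qquad\text{for all }k .$$

Then choose $c_1>0$ such that $M(1)=1$. The norm on $\mathbb R^2$ with unit ball $\{M(|x_1|)+x_2^2\le1\}$ is smooth and strictly convex, hence uniformly so.

Consider the mean $\sigma=0$ of the points $\pm e_2$. By symmetry, each proximal step preserves the first axis. It acts there as a scalar proximal map, which is nondecreasing and fixes $0$. For $0<\delta\le1$, the number $\rho=\|(\delta,1)\|\in[1,2]$ satisfies $1-\rho^{-2}\le M(\delta)$. Thus

$$G(\delta e_1)=2(\rho^2-1)\le8M(\delta).$$

By (2.6), the $k$-th iterate starting from $\delta_ke_1$ has first coordinate at least $\delta_k-4\sqrt{t_kM(\delta_k)}\ge\delta_k/2$. By monotonicity, the single sequence starting from $e_1$ satisfies

$$\|x^k-\sigma\|\ge\delta_k/2\qquad\text{for all }k\ge1 .$$

Finally, start the Halpern method [10, (5.1)] with anchor $e_1$, or the hybrid method [10, Algorithm 6.1], at $e_1$, using the same proximal parameters. Let $\xi e_1$ be the current iterate and $\zeta e_1$ its proximal point, so that $0\le\zeta\le\xi\le1$. The next iterate is $(\alpha_k+(1-\alpha_k)\zeta)e_1$ for the first method and $(\xi-\gamma_k(\xi-\zeta))e_1$ for the second. Both coefficients lie in $[\zeta,1]$. Hence the same lower bound holds for these two methods after $k$ proximal steps.
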